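\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CI}{\mathcal{C}_{\mathcal{I}}}
\newcommand{\STEP}{\mathbb{STEP}}

\title{Spread of Two Coherent Opinions: Short Proofs by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We derive the known sharp bound $\E|X-Y|^{\alpha}\le 2^{-\alpha}$, for coherent $(X,Y)$ and
$0\le\alpha\le 2$, by expanding one square. We also give short proofs of the two other principal
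results of Cichomski's thesis, which concern independent coherent pairs: the reduction of moments to
bipartite graphs, and the tail bound for Ferrer diagrams. The latter is obtained in the stronger
form conjectured by Burdzy and Pitman and first proved by Cichomski and Petrov:
$\PP(|X-Y|\ge\delta)\le 2\delta(1-\delta)$ for independent coherent $X,Y$ and
$\frac12<\delta\le1$. Our proof of it needs no graphs, approximation or case analysis.
\end{abstract}

\section{Introduction}
\subsection{Background and contributions}

Two experts share a prior, receive different information, and then estimate the chances of the same
event. By how much can they disagree? In mathematical terms, we are given an event $A$ in a
probability space $(\Omega,\mathcal F,\PP)$ and two $\sigma$-fields
$\mathcal G,\mathcal H\subset\mathcal F$, and the estimates are
$$X=\PP(A|\mathcal G),\qquad Y=\PP(A|\mathcal H).$$
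Such a pair is called \emph{coherent}. As in \cite{thesis}, the class of coherent pairs, on
arbitrary probability spaces, is denoted by $\C$, and $\CI$ consists of the coherent pairs with $X$
and $Y$ independent.

Burdzy and Pitman \cite{pitman} showed that the largest value of $\E|X-Y|$ on $\C$ is $\frac12$, and
asked about other exponents. The main theorem of Cichomski's thesis
\cite[Theorem 3.1 and Corollary 3.2]{thesis}, found independently by Arieli, Babichenko,
Sandomirskiy and Tamuz \cite{abst}, reads as follows.

\begin{theo}\label{main}
If $(X,Y)\in\C$ and $p=\PP(A)$, then $\E|X-Y|^2\le p(1-p)$. For every $\alpha\in[0,2]$,
$$\sup_{(X,Y)\in\C}\E|X-Y|^{\alpha}\ =\ \sup_{(X,Y)\in\CI}\E|X-Y|^{\alpha}\ =\ 2^{-\alpha}.$$
\end{theo}

\noindent Both proofs rest on the geometry of $L^2$: all opinions about $A$ lie on a sphere of
diameter $\sqrt{p(1-p)}$. This method was developed further by Kravchenko \cite{krav}. For
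$p=\frac12$, exponents above $2$ have been treated by linear programming duality \cite{abs,krav};
we do not recover those results. Our first contribution is to replace the geometry by the identity
$$\E|X-Y|^2\ =\ \E\big[W(1-W)\big],\qquad\text{where}\quad W=X+Y-\ind_A .$$
Its right-hand side is visibly at most $\frac14$.

The geometric proof is already short, so the saving there is modest. It is much larger for the other
two results announced in the introduction of \cite{thesis}. To state them, let $\mathcal B(n,n)$ be
the family of bipartite graphs with parts $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$, and put
$$S_k=\sup_{(X,Y)\in\CI}\E|X-Y|^k,\qquad
M_{n,k}=\max_{\mathcal B(n,n)}\ \frac1{n^{2+k}}\sum_{i,j=1}^n|\deg(x_i)-\deg(y_j)|^k .$$
Let $\STEP$ be the family of nonincreasing functions $f:[0,1]\to[0,1]$ with finitely many values.
Equip $[0,1]^2$ with Lebesgue measure and call its coordinates $U,V$. The \emph{Ferrer diagram} of
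$f\in\STEP$ is the event $F_f=\{V<f(U)\}$, and it gives a pair in $\CI$, namely
$$X_f=\PP(F_f|U),\qquad Y_f=\PP(F_f|V).$$

\begin{theo}\label{graphs}
For every real $k\ge1$,
$$S_k\ =\ \sup_{n\ge1}M_{n,k}\ =\ \sup_{f\in\STEP}\E|X_f-Y_f|^k .$$
\end{theo}

\noindent In \cite{thesis} the first equality is proved for integers $k\ge2$ and the second for
integers $k\ge3$. The argument passes through discretisation, rational approximation, slicing of
matrices, optimisation over their entries, the Gale--Ryser theorem and Karamata's inequality. We use
one application of Jensen's inequality and one move of an edge.

\begin{theo}\label{tail}
For every $\delta\in(\frac12,1]$,
$$\sup_{(X,Y)\in\CI}\PP(|X-Y|\ge\delta)\ =\ \sup_{f\in\STEP}\PP(|X_f-Y_f|>\delta)\ =\
2\delta(1-\delta).$$
\end{theo}

\noindent The second supremum was evaluated in \cite[Theorem 5.1]{thesis} by going through the
possible shapes of a diagram. The value of the first was conjectured in \cite{pitman} and
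established by Cichomski and Petrov \cite{petrov}. Their proof, the only earlier one known to us,
settles an extremal problem for graphs in four cases, and then transfers the answer by
discretisation, random sampling, Hoeffding's inequality and a passage to the limit. We argue
directly with $X$ and $Y$. The new step is to use, as test functions, the experts' own conditional
probabilities of the event $\{X-Y\ge\delta\}$.

\subsection{The defining property}

We always take versions of $X,Y$ with values in $[0,1]$. Since $X$ is $\mathcal G$-measurable and
$Y$ is $\mathcal H$-measurable, the definition of conditional probability gives
\begin{equation}\label{test}
\E\big[\ind_A\,g(X)\big]=\E\big[Xg(X)\big],\qquad
\E\big[\ind_A\,g(Y)\big]=\E\big[Yg(Y)\big]
\end{equation}
for bounded Borel $g$. In other words, $X=\PP(A|X)$ and $Y=\PP(A|Y)$. This is the only fact about
coherent pairs that we use. No proof below depends on a result from the papers cited.

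\section{Solution for $\E|X-Y|^{\alpha}$, $0\le\alpha\le2$}

This section contains the whole proof of the main theorem, followed by an account of its relation to
earlier arguments.

\subsection{Expanding a square}

\begin{proof}[Proof of Theorem \ref{main}]
Put $W=X+Y-\ind_A$. By (\ref{test}), we have $\E W=p$ and $\E[\ind_A(X+Y)]=\E(X^2+Y^2)$. Hence
\begin{equation}\label{square}
\E W^2\ =\ \E(X+Y)^2-2\,\E(X^2+Y^2)+p\ =\ p-\E|X-Y|^2 .
\end{equation}
As $\E W^2\ge(\E W)^2=p^2$, we get $\E|X-Y|^2\le p(1-p)\le\frac14$. For $\alpha\in[0,2]$, Jensen's
inequality now gives
$$\E|X-Y|^\alpha\ \le\ \big(\E|X-Y|^2\big)^{\alpha/2}\ \le\ 2^{-\alpha}.$$
The independent pair $X=\ind_A$, $Y=\frac12$, with $\PP(A)=\frac12$, attains this value.
\end{proof}

\subsection{Comparison with the geometric proof}

The passage from $2$ to $\alpha$ and the extremal pair are those of \cite{thesis}. The line
(\ref{square}) replaces the rest of that proof, that is, checking the right angles, finding the
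centre and radius of the sphere, and applying the triangle inequality in $L^2$.

The two arguments have a common source, which is that conditional expectations are orthogonal
projections. In that language (\ref{square}) is the classical relation
$(P-Q)^2+(I-P-Q)^2=I$ for two projections (see e.g.\ \cite{ass}), tested on the vector $\ind_A$.

\begin{rem}
The computation also gives the exact deficit,
$$p(1-p)-\E|X-Y|^2\ =\ \operatorname{Var}(X+Y-\ind_A).$$
In particular, the quadratic bound is attained if and only if $X+Y=\ind_A+p$ almost surely. This
criterion was obtained by optimisation on the sphere in \cite[Corollary 2.3]{krav}.
\end{rem}

\section{Bipartite graphs and Ferrer diagrams}

We turn to Theorem \ref{graphs}. Its first equality follows from Proposition \ref{rate} by letting
$n\to\infty$. The second then follows from Proposition \ref{ferrer}, because every $(X_f,Y_f)$
belongs to $\CI$.

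\subsection{Reduction by sampling}

The random graph below is the usual one from the theory of graph limits \cite{lovasz}, and it was
applied to coherent pairs in \cite{petrov}. For moments, no concentration estimate is required.

\begin{prop}\label{rate}
For every integer $n\ge1$ and real $k\ge1$,
$$\Big(1-\frac1n\Big)^kS_k\ \le\ M_{n,k}\ \le\ S_k.$$
\end{prop}

\begin{proof}
Given a graph in $\mathcal B(n,n)$, pick $(i,j)$ uniformly from $\{1,\dots,n\}^2$, and let $A$ be
the event that $x_iy_j$ is an edge. Conditioning on $i$ and on $j$ shows that
\begin{equation}\label{degrees}
\Big(\frac{\deg(x_i)}{n},\ \frac{\deg(y_j)}{n}\Big)\ \in\ \CI ,
\end{equation}
so $M_{n,k}\le S_k$.

Conversely, let $(X,Y)\in\CI$ and write $\PP(A|X,Y)=\phi(X,Y)$ with a Borel function
$\phi:[0,1]^2\to[0,1]$. Take mutually independent copies $X_1,\dots,X_n$ of $X$ and
$Y_1,\dots,Y_n$ of $Y$. Given these, join $x_i$ to $y_j$ with probability $\phi(X_i,Y_j)$, and let
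$e_{ij}$ be the indicator of this edge. Every pair $(X_i,Y_j)$ has the law of $(X,Y)$. Thus, by
independence and (\ref{test}),
$$\E(e_{il}|X_i,Y_j)=\E\big(\phi(X_i,Y_l)\big|X_i\big)=X_i\qquad\text{for } l\ne j,$$
and likewise $\E(e_{lj}|X_i,Y_j)=Y_j$ for $l\ne i$. The term $e_{ij}$ cancels in the difference of
the two degrees, so
$$\E\big(\deg(x_i)-\deg(y_j)\,\big|\,X_i,Y_j\big)\ =\ (n-1)(X_i-Y_j).$$
By Jensen's inequality, $\E|\deg(x_i)-\deg(y_j)|^k\ge(n-1)^k\,\E|X-Y|^k$. Summing over $i,j$ yields
$n^{2+k}M_{n,k}\ge n^2(n-1)^k\,\E|X-Y|^k$.
\end{proof}

\subsection{From graphs to diagrams}

The next step is a standard shifting argument.

\begin{prop}\label{ferrer}
For every integer $n\ge1$ and real $k\ge1$, there is $f\in\STEP$ with $\E|X_f-Y_f|^k=M_{n,k}$.
\end{prop}

\begin{proof}
Write $d_i=\deg(x_i)$. Among the graphs attaining $M_{n,k}$, choose one with the largest
$\sum_i d_i^2$, labelled so that $d_1\ge\dots\ge d_n$. Suppose that $i<l$ and some $y$ is adjacent
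to $x_l$ but not to $x_i$. Replacing the edge $x_ly$ by $x_iy$ turns $(d_i,d_l)$ into
$(d_i+1,d_l-1)$ and changes no other degree. Since each function $t\mapsto|t-\deg(y_j)|^k$ is
convex, the new graph still attains $M_{n,k}$. Its sum of squares is larger, a contradiction.

The neighbourhoods of the $x_i$ are therefore nested, and after relabelling the second part, the
neighbours of $x_i$ are $y_1,\dots,y_{d_i}$. Set $f=d_i/n$ on $[\frac{i-1}n,\frac in)$ and
$f(1)=0$. Then $(X_f,Y_f)$ has the same law as the pair (\ref{degrees}).
\end{proof}

\section{Upper bounds on the tail}

It remains to prove Theorem \ref{tail}. The argument does not use the two preceding sections.

\subsection{A one-sided estimate}

\begin{lemma}\label{oneside}
Let $(X,Y)\in\CI$ and $\delta\in(0,1]$. Suppose that $D=\{X-Y\ge\delta\}$ is contained in
$G\cap H$, where $G\in\sigma(X)$ and $H\in\sigma(Y)$ have probabilities $a$ and $b$. Then
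$$\PP(D)\ \le\ \max(a,b)\cdot\min(a,b,1-\delta).$$
\end{lemma}

\begin{proof}
Put $d=\PP(D)$ and $m=\max(a,b)$. By independence, $d\le ab=m\min(a,b)$. So we only need
$d\le m(1-\delta)$, and we may assume that $d>0$, whence $m>0$. The variables
$$\xi=\PP(D|X),\qquad \eta=\PP(D|Y)$$
are independent and have mean $d$. They take values in $[0,m]$, because $\xi\le\PP(H|X)=b$ and
$\eta\le\PP(G|Y)=a$. Consequently $\xi-\xi\eta/m\ge\max(0,\xi-\eta)$. Conditioning on $X$ and on
$Y$, and then using (\ref{test}), we obtain
$$\delta d\ \le\ \E\big[(X-Y)\ind_D\big]\ =\ \E\big[X\xi-Y\eta\big]\ =\
\E\big[\ind_A(\xi-\eta)\big]\ \le\ \E\Big[\xi-\frac{\xi\eta}{m}\Big]\ =\ d-\frac{d^2}{m}.$$
Division by $d$ finishes the proof.
\end{proof}

\noindent Testing coherence against a function of $X$ and a function of $Y$ is a familiar device;
such functions are the ``trading schemes'' of \cite{abst}, and the edge count in
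\cite[Lemma 2.1]{petrov} is an instance with indicators. What shortens the proof here is the choice
of $\xi$ and $\eta$.

\subsection{The sharp tail bound and a layer-cake corollary}

We now add up the two one-sided estimates. The split at $\frac12$ is taken from \cite{petrov}, and
the bilinear expression that results from it occurs both there and in \cite{thesis}.

\begin{proof}[Proof of Theorem \ref{tail}]
Let $(X,Y)\in\CI$, and let $a,b$ be the probabilities of $G=\{X>\frac12\}$ and
$H=\{Y\le\frac12\}$. Since $\delta>\frac12$,
$$\{X-Y\ge\delta\}\subset G\cap H,\qquad \{Y-X\ge\delta\}\subset H^c\cap G^c.$$
Put $s=\min(a,b,1-\delta)$ and $t=\min(1-a,1-b,1-\delta)$, so that $\max(a,b)\le1-t$ and
$\max(1-a,1-b)\le1-s$. Lemma \ref{oneside}, applied to $(X,Y)$ and to $(Y,X)$, gives
$$\PP(|X-Y|\ge\delta)\ \le\ (1-t)s+(1-s)t\ \le\ 2\delta(1-\delta).$$
The last step holds because the middle expression is nondecreasing in each variable on
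$[0,\frac12]^2$, while $s,t\le1-\delta<\frac12$.

For sharpness we use the example from \cite{pitman}. If $r\in[\delta,1]$ and $f=r\ind_{[0,r]}$, then
$X_f=r\ind_{\{U\le r\}}$ and $Y_f=r\ind_{\{V<r\}}$, so $|X_f-Y_f|=r$ with probability $2r(1-r)$.
Take $r=\delta$ for the first supremum. For the second, let $r\downarrow\delta$ if $\delta<1$; for
$\delta=1$ it is zero.
\end{proof}

\begin{rem}
Without independence, the sharp bound for $\delta\in(\frac12,1]$ is
$\PP(|X-Y|\ge\delta)\le\frac{2(1-\delta)}{2-\delta}$. It is due to Burdzy and Pal \cite{pal}, with
another proof in \cite{multi}. This inequality, too, follows quickly from (\ref{test}), by refining
the proof of the bound $2(1-\delta)$ in \cite{pitman}. With $\varepsilon=1-\delta$, we have
$$(2-\delta)\,\ind_{\{X-Y\ge\delta\}}\ \le\
\ind_{\{X\ge\delta\}}(\varepsilon+X-\ind_A)+\ind_{\{Y\le\varepsilon\}}(\varepsilon+\ind_A-Y).$$
Indeed, both summands are nonnegative, and on $\{X-Y\ge\delta\}$ they add up to
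$2\varepsilon+X-Y\ge2-\delta$. By (\ref{test}), the right-hand side has mean
$\varepsilon\,[\PP(X\ge\delta)+\PP(Y\le\varepsilon)]$. Adding the same estimate for $(Y,X)$ and
using $\varepsilon<\delta$, we get $(2-\delta)\,\PP(|X-Y|\ge\delta)\le2\varepsilon$.
\end{rem}

\noindent Finally, integrating the tail recovers the moment estimate
\cite[Corollary 5.1]{thesis}.

\begin{coro}
For $(X,Y)\in\CI$ and every real $k>0$,
$$\E|X-Y|^k\ \le\ 2^{-k}+\frac{2k-2^{-k-1}k(k+3)}{(k+1)(k+2)}.$$
\end{coro}

\begin{proof}
In $\E|X-Y|^k=\int_0^1ku^{k-1}\,\PP(|X-Y|\ge u)\,\mathrm du$, bound the probability by $1$ for
$u\le\frac12$ and by $2u(1-u)$ for $u>\frac12$.
\end{proof}

\end{document}
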